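# Dynamic Range Limits the Expressivity of Time-Evolving Spiking Neurons under Constant Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-evolving spiking neurons change their parameters from step to step in order to distinguish more inputs. We determine how much this can achieve. Consider one neuron with subtractive reset that receives a constant input for $T\ge2$ steps. Its positive input gain, its leak factor in $[0,1]$, its threshold and its reset may all change arbitrarily at each step. If the ratio of the largest gain to the smallest is at most $2^q$, we prove that the neuron has at most $(2^qT)^{O(1)}$ input regions, and also at most $2^qT^{O(\log T)}$. In particular, with constant gain, no schedule of thresholds, resets and leaks gives superpolynomially many regions. Conversely, for each integer $0\le q<T$, a TE-LIF neuron with power-of-two weights in this range has at least $2^q(T-q+1)/(4(q+1))$ regions. For such $q$, the logarithm of the optimal region count is therefore $\Theta(q+\log T)$, and it lies within $O(\log^2T)$ of $q$.

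## 1 Introduction

A spiking neuron that runs for $T$ steps has $2^T$ possible outputs, but it may use very few of them. Under constant input, the standard Leaky Integrate-and-Fire (LIF) neuron produces only $O(T^2)$ spike trains (Nguyen et al., 2025). Inputs with the same train form a *region*, and no decoder can tell them apart.

The SpikeDet paper (Anonymous, 2025) addresses this loss of precision with the *Time-Evolving LIF (TE-LIF)* neuron. It multiplies the input, the threshold and the reset at step $t$ by $2^{T-t}$, so its weights span an exponentially large range. It is natural to ask whether a better schedule could obtain the same benefit from a smaller range. For example, one could keep the input gain fixed and learn a separate threshold and reset for every step.

Two features make such an improvement hard to exclude. (1) *Arbitrary scales.* Real resets can have $2^T$ distinct subset sums, and thresholds can resolve arbitrarily small differences among them. (2) *Merging trajectories.* A reset can send different membrane potentials to the same value, so one later threshold can split many regions at once. Both features can occur when the gain is constant.

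We show that the number of regions is nevertheless controlled by $T$ and one further number, the *accumulation ratio* $M$. This is the largest ratio between the input gain accumulated so far and the gain of the current step. For a neuron with constant input, positive gains, nonnegative leak factors and subtractive reset, our contributions are as follows:

1) We prove that there are at most $(2MT)^C$ regions, where $C$ is an absolute constant. The bound holds for all thresholds, resets and initial potentials.
2) We prove a second bound, $M\cdot T^{O(\log T)}$, which is linear in $M$.
3) We give TE-LIF schedules with at least $M/(4T)$ regions. Together with the upper bounds, they determine the order of the best possible number of bits for every dynamic range from $1$ to $2^{T-1}$.

## 2 Related Work

**Input space partitioning** is a standard measure of expressivity (Montúfar et al., 2014). Nguyen et al. (2025) give the tight bound $1+T(T+1)/2$ for a LIF neuron with time-independent parameters, and Yuan et al. (2026) build on it for spike-driven Transformers. Theorem 4.1 of Anonymous (2025) states an $O(T^3)$ bound for TE-LIF. Proposition 5.1 below shows that this statement is incorrect. A later preprint reports exponential growth for a time-modulated neuron (TM-LIF, 2026), and we claim no novelty for exponential growth under geometric weights. Our subject is the limit over *all* schedules, for which we know of no earlier bound better than $2^T$.

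**Weighted spikes** were used by Kim et al. (2018). The few-spike neurons of Stöckl & Maass (2021) use time-dependent thresholds and resets to extract one bit per step from an input that is loaded once. Our results show that this rate cannot be sustained when the input continues to arrive with constant gain.

**Piecewise translations** are the dynamical setting of the problem. Related results include subexponential growth for polygonal billiards (Katok, 1987), zero entropy for piecewise isometries (Buzzi, 2001), and quadratic bounds for saddle connections on translation surfaces (Masur, 1990; Eskin & Masur, 2001). These concern one fixed map or surface, whereas we need a uniform bound for time-dependent, non-injective maps. We borrow the viewpoint of counting connections between discontinuities.

Our first proof also uses the incompressibility method (Li & Vitányi, 2008) and Whitney decompositions. The second uses halving, in the spirit of Gusfield's (1980) bound for parametric shortest paths. The construction uses the doubling map with a hole at zero; see Allaart & Kong (2023).

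## 3 Preliminary

**Time-Evolving Neuron.** Throughout, $T\ge2$ and logarithms have base 2. For a constant input $x\in\mathbb R$ and $t=1,\dots,T$, let

$$V_t=\beta_tH_{t-1}+\omega_tx\,;\qquad S_t=\Theta(V_t-\theta_t)\,;\qquad H_t=V_t-\gamma_tS_t. \tag{1}$$

The gains satisfy $\omega_t>0$ and the leak factors satisfy $\beta_t\ge0$. The thresholds $\theta_t$, resets $\gamma_t$ and initial potential $H_0$ are arbitrary reals. All parameters are fixed independently of $x$. The step function $\Theta$ may take either value, 0 or 1, at zero.

We call the case $\beta_t=\beta$, $\theta_t=\gamma_t=V_{th}\omega_t$ a *TE-LIF neuron with weights* $\omega$. SpikeDet uses $\omega_t=2^{T-t}$.

**Regions.** Let $N$ be the number of distinct trains $(S_1,\dots,S_T)$ as $x$ ranges over $\mathbb R$. Fixing a train imposes linear inequalities on $x$, so each region is an interval.

## 4 Method

### 4.1 Polynomial Bound for Every Schedule

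**Mathematical Formulation.** Define the accumulated gain and the accumulation ratio by

$$\Omega_0=0\,;\qquad \Omega_t=\beta_t\Omega_{t-1}+\omega_t\,;\qquad M=\max_{1\le t\le T}\Omega_t/\omega_t.$$

If all $\beta_t\le1$ and $\omega_s\le2^q\omega_t$ whenever $s\le t$, then $M\le2^qT$. Thus only the *decay* of the gains needs to be bounded.

**Theorem 4.1.** *There is an absolute constant $C$ such that every neuron of the form (1) satisfies*
$$N\le(2MT)^C.$$

**Remark.** The proof, in Appendix A, bounds the number of bits needed to describe a boundary between regions. Suppose the potential comes very close to the threshold at two times and stays far from it in between. A rough value of the input then determines the intervening spikes, and those spikes determine the input much more accurately. This shortens the description.

If there are intervening close approaches instead, we move toward a part of the trajectory where such approaches are more crowded in time. Their crowding is limited by $M$. A potential function balances the two alternatives. The decoder only runs the neuron forward, so merging trajectories cause no difficulty.

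### 4.2 Linear Dependence on the Accumulation Ratio

For large $M$, its exponent can be lowered to one at the cost of a quasi-polynomial factor in $T$.

**Theorem 4.2.** *There is an absolute constant $C$ such that every neuron of the form (1) satisfies*
$$N\le M\cdot T^{C\log T}.$$

**Remark.** The proof, in Appendix B, repeatedly halves a time window. The costs that depend on the gains telescope to a single factor $M$.

## 5 Tightness and Applications

### 5.1 Power-of-Two Schedules

**Proposition 5.1.** *Let $0\le q<T$ be an integer. The TE-LIF neuron with $\beta=V_{th}=1$, $H_0=0$ and $\omega_t=2^{\min(q,T-t)}$ satisfies*
$$M+1=2^q(T-q+1),\qquad N\ge\frac{M+1}{4(q+1)}.$$

The proof is in Appendix C. Taking $q=T-1$ gives $N\ge2^T/(4T)$ for the SpikeDet schedule. It also shows that the exponent of $M$ in Theorem 4.2 cannot be reduced.

**Corollary 5.2.** *For an integer $0\le q<T$, let $N^*(T,q)$ be the largest $N$ among neurons (1) with all $\beta_t\le1$ and $\max_t\omega_t/\min_t\omega_t\le2^q$. Then*
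$$\log N^*(T,q)=\Theta(q+\log T),$$
$$q-\log(q+1)-1\le\log N^*(T,q)\le q+O(\log^2T).$$

*Proof.* The upper bounds follow from the two theorems and $M\le2^qT$. Proposition 5.1 gives $N^*\ge2^{q-1}/(q+1)$. Also $N^*\ge T+1$, since the non-leaky neuron with unit gain, threshold and reset realizes every spike count. These two estimates give both lower bounds. □

Hence, for leak factors at most one, $2^{T-o(T)}$ regions require a dynamic range of $2^{T-o(T)}$. In this sense the range used by SpikeDet is optimal.

### 5.2 Precision and Networks

**Precision.** Recovering every $x\in[0,1]$ to within $2^{-p}$ from one spike train requires $N\ge2^{p-1}$, whatever the decoder. In the setting of Corollary 5.2, this forces both $p=O(q+\log T)$ and $q\ge p-O(\log^2T)$.

**Networks.** Suppose a first layer has $n$ neurons of the form (1), each with accumulation ratio at most $M$ and each driven by an affine function of a static input in $\mathbb R^{n_{in}}$. Its trains are determined by membership in at most $n((2MT)^C-1)$ half-spaces. The usual arrangement bound gives at most $\big(n(2MT)^C\big)^{n_{in}}$ regions. Later layers that see only these spikes cannot add regions.

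## 6 Conclusion

Under constant input, a time-evolving neuron with subtractive reset has a number of regions polynomial in its latency and accumulation ratio. When the leak factors are at most one, exponential expressivity therefore requires an exponentially large decay of the input gain. Power-of-two schedules already attain the optimal order of the number of bits.

## References

P. Allaart and D. Kong. Entropy plateaus, transitivity and bifurcation sets for the β-transformation with a hole at 0. arXiv:2304.06892, 2023.

Anonymous. Unleashing SNNs in object detection with time-evolving neuron and dual-stream spiking attention. Submission to ICLR 2026, 2025.

J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory and Dynamical Systems*, 21, 2001.

A. Eskin and H. Masur. Asymptotic formulas on flat surfaces. *Ergodic Theory and Dynamical Systems*, 21, 2001.

D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

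A. Katok. The growth rate for the number of singular and periodic orbits for a polygonal billiard. *Communications in Mathematical Physics*, 111, 1987.

J. Kim, H. Kim, S. Huh, J. Lee, and K. Choi. Deep neural networks with weighted spikes. *Neurocomputing*, 311, 2018.

M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, third edition, 2008.

H. Masur. The growth rate of trajectories of a quadratic differential. *Ergodic Theory and Dynamical Systems*, 10, 1990.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

D. A. Nguyen, E. Araya, A. Fono, and G. Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. *ICML*, 2025. arXiv:2505.18023.

C. Stöckl and W. Maass. Optimized spiking neurons can classify images with high accuracy through temporal coding with two spikes. *Nature Machine Intelligence*, 3, 2021.

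TM-LIF. Unleashing SNNs for object detection with time-modulated neuron and dual-stream spiking attention. arXiv:2612.14713, 2026.

X. Yuan, X. Peng, J. Zhang, X. Liu, and H. Xiong. How expressive are spike-driven Transformers? An image-capped finite-trace analysis. arXiv:2612.33955, 2026.

# Appendix

## A Proof of Theorem 4.1

### 1. Normal Form and Notation

Set $\lambda_t=\omega_t/\Omega_t\in[1/M,1]$, so that $\lambda_1=1$. Define the *margin* $m_t=(V_t-\theta_t)/\Omega_t$, with $m_0=S_0=0$. Equation (1) becomes

$$m_t=(1-\lambda_t)m_{t-1}+\lambda_tx+c_t(S_{t-1}), \tag{2}$$

where $c_t(0)$ and $c_t(1)$ depend only on the neuron. We set $c_1(1)=c_1(0)$.

A *trajectory* on a time window is a solution of (2) in which $S_t=1$ whenever $m_t>0$ and $S_t=0$ whenever $m_t<0$. For $u\le v$, define

$$k(u,v)=1-\prod_{u<t\le v}(1-\lambda_t),\qquad d(u,v)=\sum_{u<t\le v}\lambda_t.$$

We use $d$ as the distance between times. Iterating (2) gives

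$$m_v=(1-k(u,v))\,m_u+k(u,v)\,x+c_{u,v}(S_u,\dots,S_{v-1}). \tag{3}$$

Write $\bar a=\min(a,1)$. For $u<v$, the numbers $d=d(u,v)$ and $k=k(u,v)$ satisfy

$$1/M\le d\le T,\qquad \bar d/2\le1-e^{-d}\le k\le\bar d. \tag{4}$$

A time $t\ge0$ is an *$L$-hit* if $|m_t|\le L$.

Let $X$ be the set of inputs for which $m_t=0$ at some $t\ge1$. By (3), $1\le|X|<2^T$. The train is locally constant outside $X$, so $N\le2|X|+1$. Translating the input changes only the constants $c_t$, so we may assume $X\subset[0,\infty)$.

We describe elements of $X$ to a *decoder* that knows the neuron and has unlimited computing power. An integer $n$ is sent by a self-delimiting code of length $O(\log(2+|n|))$. We will choose a large constant $B$, and then a constant $\Gamma$ large in terms of $B$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $B$ or $\Gamma$.

### 2. Replaying a Trajectory

A *replay* from time $u$ runs (2) with a chosen starting value and a chosen input. It uses the true bit $S_u$. Unless told otherwise, it takes each later spike from the sign of its own current value. As long as its spikes are correct, (3) gives its error exactly.

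**Lemma A.1 (moving forward).** *Let $u<t$, $L>0$ and $b\ge0$. Suppose that*
$$k(u,t)|y-x|\le L/8,\qquad |m_u|\le2^bL,\qquad |m_t|\le L/4,$$
*and that $(u,t)$ contains at most seven $L$-hits. A decoder that knows $u,y,L$ can recover $t$ and $S_u,\dots,S_{t-1}$ from $O(b+1)$ bits.*

*Proof.* Send $S_u$, and send $m_u$ to within $L/8$. Replay with input $y$. Up to time $t$, the error is at most $L/4$ as long as the spikes are correct.

Flag a time if the replayed value has absolute value at most $L/2$. Unflagged times get the correct spike, flagged times are $L$-hits, and $t$ is flagged. It therefore suffices to send the number of flagged times in $(u,t)$ and their true spikes. □

The next lemma lets the decoder learn the size of an error without being sent its exponent, which could be arbitrarily large.

**Lemma A.2 (finding the scale).** *Consider a trajectory on $[p,t]$ with input $x$, where $p<t$. Let $z\ne x$, $r=|x-z|$ and $k=k(p,t)$, and suppose $|m_p|,|m_t|\le kr/4$. Then there are $2kr$-hits $p=u_0<\dots<u_n=t$ and an index $a<n$ with the following property. The replay from $u_a$ with starting value 0 and input $z$ has error at most $2kr$ up to time $u_{a+1}$, and its value $o$ at that time satisfies*
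$$kr/(2n)\le|o|\le2kr.$$

*Proof.* Given $u_i<t$, replay from $u_i$ with starting value 0 and input $z$. Let $u_{i+1}$ be the first time in $(u_i,t)$ at which the replay chooses a wrong spike, or $t$ if there is none. Let $o_i$ be the replayed value at that time.

At a wrong spike, the true and replayed values have weakly opposite signs. Both are therefore bounded in absolute value by the error, and restarting from 0 does not increase the error. By (2) and induction, the error at every time $v\le t$ is at most
$$(1-k(p,v))|m_p|+k(p,v)r\le5kr/4.$$
Together with $|m_t|\le kr/4$, this proves all the upper bounds.

With $k_i=k(u_i,u_{i+1})$, equation (3) gives $m_{u_{i+1}}=(1-k_i)m_{u_i}+k_i(x-z)+o_i$. Hence
$$m_t=(1-k)m_p+k(x-z)+\sum_{i<n}\big(1-k(u_{i+1},t)\big)o_i.$$
It follows that $\sum_i|o_i|\ge kr/2$. Choose $a$ to maximize $|o_a|$. □

### 3. A Tree of Input Intervals

Dyadic intervals are half-open. For a dyadic interval $Q$ meeting $X$, write $|Q|$ for its length and $\#Q$ for the size of $X\cap Q$. Fix a median $z(Q)\in X\cap Q$.

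For $x\in X\cap Q$ with $x\ne z(Q)$ and an integer $h\ge1$, let $W_h(x)$ be the largest dyadic interval $W\ni x$ with $\operatorname{dist}(z(Q),W)\ge2^h|W|$. For fixed $h$, these intervals are equal or disjoint. Moreover, $W_{h+1}(x)\subseteq W_h(x)\subset Q$.

The *child* of $Q$ containing $x$ is $W_h(x)$ for the least $h$ such that $\#W_h(x)\ge2^{-Bh}\#Q$. All points of $X$ in this child select the same $h$, so distinct children are disjoint.

Fix a dyadic root $Q_0\supseteq X$. Each $x\in X$ determines a path $Q_0\supset\dots\supset Q_J$, which ends when $x=z(Q_J)$. Let $h_a$ be the exponent selected for $Q_a$, and define
$$r_a=|x-z(Q_{a-1})|,\qquad G(i,j)=\log\frac{\#Q_i}{\#Q_j},\qquad g_a=G(a-1,a).$$
Then

$$g_a\ge1,\qquad h_a=\lceil g_a/B\rceil,\qquad 2^{h_a}|Q_a|\le r_a\le2^{h_a+2}|Q_a|. \tag{5}$$

The first statement holds because a child lies on one side of the median. The second follows from the minimality of $h_a$, and the third from the definition and maximality of $W_{h_a}(x)$. Since $r_a\le|Q_{a-1}|$, we also have

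$$|Q_j|\le2^{-G(i,j)/B}|Q_i|,\qquad j-i\le G(i,j)\le T. \tag{6}$$

The descendants of $Q_i$ at a given depth are disjoint. Thus a decoder that knows $Q_i$ can be sent $j-i$, followed by a Shannon code for $Q_j$ with probability $\#Q_j/\#Q_i$. With $G=G(i,j)$, this takes $G+O(\log(2+G))$ bits. We call it the *direct code*.

**Lemma A.3 (using an approximation).** *Let $i<j$, $G=G(i,j)$ and $b\ge1$. A decoder that knows $Q_i$ and a number $y$ with $|y-x|\le2^b|Q_j|$ can recover $Q_j$ from $O(Bb+\log(2+G))$ bits.*

*Proof.* Put $E=2^b|Q_j|$. Any index in $[i,j]$, and any $h_a$ with $i<a\le j$, costs $O(\log(2+G))$ bits. We use the following observation twice.

(∗) If $i<a\le j$, $Q_{a-1}$ is known and $r_a\ge2E$, then $Q_a$ costs $O(b+\log(2+G))$ bits.

Indeed, $|y-z(Q_{a-1})|$ is within a factor 2 of $r_a$. By (5), $h_a$ and $O(1)$ further bits determine $|Q_a|$. Another $O(b)$ bits locate $Q_a$ relative to $y$.

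Let $l$ be the largest index in $[i,j]$ with $|Q_l|>E$, or $l=i$ if there is none. Then $l<j$. We first recover $Q_l$. If $l=i$ or $y\in Q_l$, its depth suffices.

Otherwise, let $a\in[i,l]$ be the first index with $y\notin Q_a$. If $a=i$, then $Q_a$ is known. If $a>i$, then $y$ and $a$ determine $Q_{a-1}$, and (∗) gives $Q_a$ because $r_a\ge2|Q_a|>2E$. The endpoint of $Q_a$ between $y$ and $x$ is at distance less than $|Q_l|$ from $x$. Since both intervals are dyadic, it is also an endpoint of $Q_l$. This endpoint and the depth $l$ identify $Q_l$ among the descendants of $Q_a$.

If $r_{l+1}<2E$, then (5) gives $\sum_{a=l+1}^jh_a\le b+1$. Hence $G(l,j)\le B(b+1)$, and we finish with the direct code. Otherwise, (∗) gives $Q_{l+1}$. Since $|Q_{l+1}|\le E$, equation (6) gives $G(l+1,j)\le Bb$, and we again finish with the direct code. □

### 4. States and Their Potential

Put $\ell=\lceil\log(2MT)\rceil$ and $D=2^{3\ell}$. Fix $x\in X$. Let $d_s(t,L)$ be the distance from $t$ to the $s$-th most recent $L$-hit strictly before $t$. If there are fewer than $s$ such hits, set $d_s(t,L)=D$. This quantity is nondecreasing in $s$ and nonincreasing in $L$.

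A *state* is a triple $(j,t,\kappa)$ consisting of a depth, a time and an integer power of two. Its *level* is $\varepsilon=\bar\kappa|Q_j|$, and it must satisfy
$$|m_t|\le\varepsilon,\qquad d_1(t,\varepsilon)\le\kappa\le D.$$
The decoder *knows the state* if it knows $Q_j$, $t$ and $\kappa$. Writing $d_s=d_s(t,\varepsilon)$, define
$$\Lambda=\sum_{s\ge1}2^{-s}\log\max(\kappa,d_s),\qquad \Delta=\Lambda-\log\kappa.$$
The potential $\Lambda$ is small when the hits before $t$ are crowded. The excess $\Delta$ measures how far the older hits lie beyond distance $\kappa$. By (4),

$$\kappa\ge2^{-\ell},\qquad \Lambda\ge-\ell,\qquad 0\le\Delta\le4\ell. \tag{7}$$

**Lemma A.4 (changing the state).** *Let $(j,t,\kappa)$ be a state with $t\ge1$. Let $t_1$ be the last $\varepsilon$-hit before $t$, and let $i<j$. Each move below gives a state, whose potential we denote by $\Lambda'$.*

- ***Keep.*** *The state $(i,t,\kappa)$ has $\Lambda'\le\Lambda$. If $(t_1,t)$ contains a $\bar\kappa|Q_i|$-hit, then $\Lambda'\le\Lambda-\Delta/2$.*
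- ***Shrink.*** *Let $b\ge1$ be an integer and $L=2^{-b}\bar\kappa|Q_i|\ge\varepsilon$. If $u\in(t_1,t]$ is an $L$-hit with $d_1(u,L)\le2^{-b}\kappa$, then $(i,u,2^{-b}\kappa)$ has $\Lambda'\le\Lambda-b/2$.*
- ***Retreat.*** *Let $u\in[t_1,t]$ be a $\bar\kappa|Q_i|$-hit, and let $\kappa'$ be the least power of two that is at least $\max(\kappa,d_2)$. Then $(i,u,\kappa')$ has $\Lambda'\le\Lambda+\Delta+1$, and $\log(\kappa'/\kappa)\le2\Delta+1$.*

*Proof.* The new level is at least $\bar\kappa|Q_i|$ for Keep and Retreat, and at least $L$ for Shrink. So the new time is a hit and all old hits remain hits. Let $d'_s$ denote the new distances.

For Keep, $d'_s\le d_s$. An additional hit in $(t_1,t)$ gives $d'_{s+1}\le d_s$, so $\Lambda'\le\frac12\log\kappa+\frac12\Lambda$.

For Shrink, $d'_s\le d_s$ and $d'_1\le2^{-b}\kappa$. The first term of $\Lambda$ falls by $b/2$, and no other term rises.

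For Retreat, $d'_s\le d_{s+1}$. Thus $d'_1\le\kappa'\le D$, and
$$\Lambda'\le1+\sum_{s\ge1}2^{-s}\log\max(\kappa,d_{s+1})=1+\Lambda+\Delta.$$
The last claim follows from $\Delta\ge\frac12\log(\max(\kappa,d_2)/\kappa)$. □

### 5. Saving Bits or Lowering the Potential

We choose states from fine to coarse, and the decoder visits them in the opposite order.

**Lemma A.5.** *For suitable absolute constants $B$ and $\Gamma$, the following holds. Let $(j,t,\kappa)$ be a state with $\Lambda<3\ell$ and $G(0,j)\ge\Gamma(1+\Delta)$. There is a state $(i,u,\kappa')$ with $i<j$ and potential $\Lambda'$ from which the decoder can recover $(j,t,\kappa)$, using a self-delimiting message of length at most*

$$(1-1/\Gamma)\,G(i,j)+\sqrt\Gamma\,(\Lambda-\Lambda'). \tag{8}$$

*Once $B$ is fixed, every sufficiently large $\Gamma$ works.*

*Proof.* Since $\Lambda<3\ell$, we have $t\ge1$ and $\kappa\le D/2$. Choose the largest $i<j$ for which
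$$G:=G(i,j)\ge\Gamma(1+\Delta).$$
Each message begins with its case label, the integer $\log(\kappa/\kappa')$, and the integers $b$ and, in Case II, $h$ defined below. This header costs $O(\log G)$ bits.

Call an outcome a *saving* if its message has length at most $3G/4$ and $\Lambda'\le\Lambda+\Delta+1$. Since $\Delta+1\le G/\Gamma$, every saving satisfies (8) for large $\Gamma$. Within each case, we use the first subcase that applies.

**Case I: $G\le2\Gamma(1+\Delta)$.** Put
$$b=\lceil\Delta\rceil+2\le3(1+\Delta),\qquad L=2^{-b}\bar\kappa|Q_i|.$$
By (6), $L\ge4\varepsilon$ when $\Gamma\ge5B$. Given $Q_i$, we can send a number $y$ with $|y-x|\le2^{-b-4}|Q_i|$ in $O(b)$ bits. By (4), it satisfies $k(u,t)|y-x|\le L/8$ whenever $d(u,t)\le2\kappa$.

In this case, it is also enough to find a message of length $G+O(\log G)$ with

$$\Lambda-\Lambda'\ge2^{-10}(1+\Delta). \tag{9}$$

Indeed, $G/\Gamma+O(\log G)=O((1+\Delta)\log\Gamma)$, so (9) implies (8) for large $\Gamma$.

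*(a) Suppose $d_1\le2^{-b}\kappa$.* Shrink with $u=t$ and use the direct code. The potential falls by at least $b/2$, which gives (9).

*(b) Suppose $\Delta\le2^{-8}$.* Since $\Delta\ge2^{-7}\log(d_8/\kappa)$, we have $d_8\le\sqrt2\kappa<D$. Among $t$ and the eight most recent $L$-hits before it, two consecutive times $v<u$ therefore satisfy $d(v,u)\le\kappa/4$.

Thus $(i,u,\kappa/4)$ is a state. Its level is at least $L$, and its distances satisfy $d'_s\le d_{s+7}$. Hence
$$\Lambda'\le\log\kappa-1+2^7\Delta\le\Lambda-\tfrac12,$$
which gives (9). If $u<t$, send $y$ and apply Lemma A.1 to recover $t$. This costs $O(1)$ bits, as $b\le3$. Then send $Q_j$ by the direct code.

*(c) Suppose $(t_1,t)$ contains an $L$-hit.* Keep and use the direct code. The potential falls by at least $\Delta/2$. Since $\Delta>2^{-8}$, this gives (9).

*(d) Otherwise,* retreat to $u=t_1$. Send $y$ and apply Lemma A.1 to recover $t$ and $S_u,\dots,S_{t-1}$. The decoder can now compute
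$$y^*=-c_{u,t}(S_u,\dots,S_{t-1})/k(u,t).$$
Since (a) fails, (4) gives $k(u,t)\ge2^{-b-1}\bar\kappa$. Both $u$ and $t$ are $\varepsilon$-hits, so (3) yields
$$|y^*-x|\le2\varepsilon/k(u,t)\le2^{b+2}|Q_j|.$$
Lemma A.3 now gives $Q_j$. The total length is $O(Bb+\log G)=O(BG/\Gamma+\log G)$, so this is a saving for large $\Gamma$.

**Case II: $G>2\Gamma(1+\Delta)$.** By the choice of $i$, we have $G(i+1,j)<G/2$, and hence $g_{i+1}>G/2$. Write
$$h=h_{i+1},\quad b=\lfloor h/2\rfloor,\quad z=z(Q_i),\quad r=|x-z|,\quad \eta=|Q_{i+1}|.$$
By (5), for large $\Gamma$,
$$\max(10,\ \log G,\ G/\Gamma)\le h\le2G/B,\qquad 2^h\eta\le r\le2^{h+2}\eta.$$
We always pass from $Q_{i+1}$ to $Q_j$ by the direct code. If the rest of a message takes $O(h)$ bits, its total length is at most $G/2+O(G/B)$. We fix $B$ so that this is at most $3G/4$.

Put $L=4\bar\kappa\eta$, so that $4\varepsilon\le L\le\bar\kappa r$. Let $p\ge t_1$ be the last $L$-hit before $t$. Then $d(p,t)\le\kappa$. Lemma A.1, with $y$ the midpoint of $Q_{i+1}$, gives the following.

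(†) If $u\in[p,t]$ and $|m_u|\le2\bar\kappa r$, a decoder that knows $u$, $\kappa$ and $Q_{i+1}$ can recover $t$ from $O(h)$ bits.

*(a) Suppose $|Q_i|\le2^{3h}\eta$.* Keep, and send $Q_{i+1}$ as a dyadic subinterval of $Q_i$ in $O(h)$ bits. This is a saving.

In the remaining subcases, the level $L'=2^{-b}\bar\kappa|Q_i|$ satisfies $L'\ge8\bar\kappa r$. The decoder can compute $L'$ from the header.

*(b) Suppose some $u\in(p,t]$ has $|m_u|\le2\bar\kappa r$ and $d_1(u,L')\le2^{-b}\kappa$.* Shrink to $u$, so that $\Lambda-\Lambda'\ge b/2\ge h/5$. Send $Q_{i+1}$ by the direct code and apply (†). The total length is $G+O(h)$. Since $G/\Gamma\le h$, this satisfies (8) for large $\Gamma$.

*(c) Otherwise,* the failure of (b) at $u=t$ gives $d(p,t)>2^{-b}\kappa$. Thus $k=k(p,t)$ lies in $[2^{-b-1}\bar\kappa,\bar\kappa]$, and
$$|m_p|,|m_t|\le L\le2^{3+b-h}kr\le kr/4.$$
Apply Lemma A.2 to obtain $u_0,\dots,u_n$, $a$ and $o$. Since (b) fails, none of $u_1,\dots,u_n$ is preceded within distance $2^{-b}\kappa$ by an $L'$-hit. In particular, $n\le2^b$.

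Retreat to $u_a$. Send $S_{u_a}$ and the multiple $\tau$ of $2^{-b}\kappa$ satisfying
$$\tau\le d(u_a,u_{a+1})<\tau+2^{-b}\kappa.$$
This costs $O(h)$ bits. The decoder replays from $u_a$ with starting value 0 and input $z$. It stops at the first $v>u_a$ for which $d(u_a,v)\ge\tau$ and the replayed value has absolute value at most $L'/2$.

This time is $u_{a+1}$. Indeed, $|o|\le2kr\le L'/4$. Every earlier $v>u_a$ with $d(u_a,v)\ge\tau$ has $|m_v|>L'$ and replay error at most $L'/4$, so the decoder does not stop there.

The decoder therefore learns $o$, which satisfies
$$2^{-2b-2}r\le|o|/\bar\kappa\le2r.$$
The power of two $\eta$ is within a factor $2^{O(h)}$ of this known number, and $Q_{i+1}$ is within distance $2^{h+2}\eta$ of $z$. So $O(h)$ bits determine $Q_{i+1}$. Finally, (†) gives $t$. This is a saving. □

### 6. Counting the Descriptions

A *description* first specifies a state $(j,t,\kappa)$, using the direct code for $Q_j$. It then gives the number of messages, followed by that many messages in the formats above. The decoder outputs the median of the last interval it obtains.

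Each binary string decodes to at most one point. Hence some $x\in X$ has no description shorter than $\log|X|-1$. Fix this $x$.

Choose $t\ge1$ with $m_t=0$. Since time 0 is always a hit, $(J,t,2^\ell)$ is a state, and its potential is at most $\ell/2+3\ell/2=2\ell$. Starting there, apply Lemma A.5 for as long as its hypotheses hold. The depth decreases each time, so the process ends.

Any state reached, say of depth $j$ and potential $\Lambda$, begins a description of $x=z(Q_J)$. The potential terms in (8) telescope, giving
$$\log|X|\le G(0,j)+(1-1/\Gamma)G(j,J)+\sqrt\Gamma(2\ell-\Lambda)+c_0\ell,$$
where $c_0$ does not depend on $B$ or $\Gamma$. Equivalently,

$$\big(\log|X|-G(0,J)\big)+G(j,J)/\Gamma\le\sqrt\Gamma(2\ell-\Lambda)+c_0\ell. \tag{10}$$

Both terms on the left are nonnegative. Taking $\sqrt\Gamma>c_0$, we conclude that every state reached has $\Lambda<3\ell$. The process can therefore end only when $G(0,j)<\Gamma(1+\Delta)\le5\Gamma\ell$. At that state, (7) and (10) give
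$$\log|X|\le5\Gamma\ell+\Gamma\big(3\sqrt\Gamma+c_0\big)\ell.$$
Since $\Gamma$ is an absolute constant and $N\le2|X|+1$, the theorem follows. □

## B Proof of Theorem 4.2

### 1. Trajectories between Two Zero Margins

For $0\le s<t\le T$, let $Y(s,t)$ be the set of inputs that admit a trajectory on $[s,t]$ with $m_s=m_t=0$. Spikes at zero margins may be chosen freely. Then $X\subseteq\bigcup_tY(0,t)$. Define
$$f(n)=\max_{1\le t-s\le n}\frac{|Y(s,t)|}{M\,k(s,t)}.$$
By (3), the spikes of such a trajectory determine its input. Since $k(s,t)\ge1/M$, we have $f(1)\le2$.

### 2. Passing to a Shorter Window

Let $n=t-s\ge2$ and $k=k(s,t)$. For each $x\in Y(s,t)$, fix a trajectory and an interior time $u$ minimizing $|m_u|$. Put $\varepsilon=|m_u|$. Let $W$ be whichever of $[s,u]$ and $[u,t]$ has fewer steps, taking the first in a tie. Write $k_1=k(W)$.

Keep the spikes on $W$, start from margin 0, and choose the input $z$ that makes the final margin 0. By (3):

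- If $W=[s,u]$, then $z-x=-m_u/k_1$, and the margin at $v$ changes by $-m_u\,k(s,v)/k_1$.
- If $W=[u,t]$, then $z-x=(1-k_1)m_u/k_1$, and the margin at $v$ changes by $-m_u\,(1-k(u,v)/k_1)$.

Every change is at most $\varepsilon$ in absolute value, so the spikes remain consistent with the signs. Hence $z\in Y(W)$ and $r:=|x-z|\le\varepsilon/k_1$.

### 3. Counting the Extensions

Fix $u$ and $z$, and consider the inputs $x\ne z$ that lead to them. Lemma A.2, applied on $[s,t]$, gives a number $o$ with
$$|o|/(2k)\le r\le2n|o|/k.$$
Given $z$, this number is determined by two times and one bit. There are therefore $O(n^2\log n)$ possibilities for the power of two $r_0$ with $r_0\le r<2r_0$.

Fix $r_0$ and $S_s$ as well. The remaining inputs lie within $2r_0$ of $z$, and their interior margins have absolute value at least $k_1r_0$. Two such inputs at distance less than $k_1r_0/k$ have the same spikes, by (3) and induction on time. They are therefore equal. So there are at most $5k/k_1$ remaining inputs.

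Summing over $u$ and $z$, and including the case $x=z$, gives
$$|Y(s,t)|\le\sum_uO(n^2\log n)\,\frac{k}{k_1}\,|Y(W)|\le O(n^4)\,Mk\,f(\lfloor n/2\rfloor).$$
Thus $f(n)\le O(n^4)f(\lfloor n/2\rfloor)$, and $f(T)\le T^{O(\log T)}$. Finally, $N\le2|X|+1\le2TMf(T)+1$. □

## C Proof of Proposition 5.1

Put $P=T-q$. The gains are nonincreasing and $\omega_T=1$, so $M=\Omega_T=2^q(P+1)-1$.

### 1. Inputs on Which the Neuron Reads Binary Digits

Call an irrational $x\in(0,1)$ *good* if $\{2^i(P+1)x\}>x$ for all $0\le i\le q$, where $\{\cdot\}$ denotes the fractional part.

In its first $P$ steps, the neuron emits $\lfloor Px\rfloor$ spikes and reaches $H_P=2^q\{Px\}$. Put $y_i=H_{P+i}/\omega_{P+i}+x$. Equation (1) gives
$$y_0=\{Px\}+x,\qquad S_{P+i}=\Theta(2y_{i-1}-1-x),\qquad y_i=2y_{i-1}-S_{P+i}.$$

Let $x$ be good. Then $y_0<1$, since otherwise $\{(P+1)x\}=y_0-1<x$. Thus $y_0=\{(P+1)x\}$ and $\lfloor(P+1)x\rfloor=\lfloor Px\rfloor$.

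Suppose $y_{i-1}=\{2^{i-1}(P+1)x\}$. If $2y_{i-1}<1$, there is no spike. Otherwise, goodness gives $2y_{i-1}-1>x$, and there is a spike. By induction, the last $q$ spikes are the first $q$ binary digits of $\{(P+1)x\}$. The train of a good input therefore determines $\lfloor(M+1)x\rfloor$.

### 2. Measuring the Good Inputs

Put $a=1/(2(q+1))$. For an integer $K\ge2$, the set of $x\in(0,a]$ with $\{Kx\}\le x$ is covered by the intervals $[n/K,(n+a)/K]$ with $1\le n\le Ka$. Their total length is at most $a^2$.

The good inputs thus have measure at least $a-(q+1)a^2=a/2$. Those sharing one train have measure at most $1/(M+1)$. Hence $N\ge(M+1)a/2$, as claimed. □

## D Limitation

The exponent $C$ in Theorem 4.1 is large and has not been optimized, so the bounds are asymptotic and are not informative at $T=8$. We do not know whether the two theorems can be combined into $N\le M\cdot T^{O(1)}$.

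The results assume constant input and subtractive reset. They do not cover recurrent connections. They also do not cover implementations that finish accumulating the input before firing, such as the hardware listing in Appendix B of Anonymous (2025), since the gain there is zero during the firing phase.
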